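# Quadratic functional estimation for arbitrary distributions under multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a weighted quadratic functional of the law of a positive random vector $X$ from an iid. sample of $XU$, where $U$ is an independent ordinary smooth error with known density. The vector $X$ need not have a density. We determine the minimax rate up to constants on the whole Mellin–Sobolev scale, from smooth densities to the class of all distributions. The rate of the spectral cut-off estimator is optimal down to smoothness $-d^2/(8p)$, where $d$ is the dimension and $p$ the degree of ill-posedness. At this point a second elbow occurs. Below it, quadratic estimators that miss the parametric rate are suboptimal by a power of the sample size. The optimal estimator first locates the mass of the distribution at a coarser resolution. The same effect occurs for the $L^2$-norm of smooth but concentrated densities. On classes of negative smoothness, nonparametric estimation is as hard as two-sample testing and strictly harder than goodness-of-fit testing. A data-driven estimator attains the rates up to a logarithmic factor.

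*Keywords:* Multiplicative measurement errors, Quadratic functional, Minimax rate, Singular distribution, Two-sample testing

## 1 Introduction

Let $X$ and $U$ be independent random vectors in $(0,\infty)^d$, and suppose that $n$ independent copies of the coordinatewise product $Y=XU$ are observed. The density $\varphi$ of $U$ is known. The law $P$ of $X$ is unknown and may be singular or have atoms. Our target is
$$\theta(P)=\int_{\mathbb R^d}|\mathcal M_c[P](t)|^2\,\omega^2(t)\,dt, \tag{1.1}$$
where $\mathcal M_c$ is the Mellin transform and $\omega$ is a given weight. The Mellin transform of the law of $Y$ equals $\mathcal M_c[P]\mathcal M_c[\varphi]$, so this is an inverse problem.

The theory of quadratic functionals goes back to Bickel and Ritov (1988), who found the elbow between parametric and nonparametric rates. Donoho and Nussbaum (1990) study quadratic estimators in the Gaussian sequence model. For indirect observations, see Butucea (2007), Butucea and Meziani (2011), Kroll (2019) and Schluttenhofer and Johannes (2020). In the convolution models of this literature, a U-statistic of order two is rate optimal, and its nonparametric rate is that of goodness-of-fit testing. Cai and Low (2005) and Collier, Comminges and Tsybakov (2017) show that quadratic estimators can be improved by thresholding when a Gaussian mean is assumed to be sparse.

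The multiplicative model contains the multiplicative censoring model of Vardi (1989). Density estimation by Mellin methods is treated by Belomestny and Goldenshluger (2020) and by Brenner Miguel, Comte and Johannes (2021). Our starting point is the work of Neubert, Comte and Johannes (2024). They introduce (1.1) for $d=1$, covering norms of the density, its derivatives and the survival function. For $\omega(t)\asymp|t|^a$, $|\mathcal M_c[\varphi](t)|\asymp|t|^{-p}$ and smoothness $s>0$, their U-statistic has risk at most of order $n^{-1}\vee n^{-8(s-a)/(4s+4p+1)}$. They leave its optimality open. Johannes and Neubert (2025) derive corresponding upper bounds for testing.

The norm of the survival function is defined for laws without a density, and in several dimensions laws on lower-dimensional sets are common. Such laws have negative smoothness. Deconvolution without a density has been studied for the distribution function, which is linear in $P$, by Dattner, Goldenshluger and Juditsky (2011) and by Belomestny, Morozova and Panov (2022).

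We solve the quadratic problem for all $s\ge -d/2$, where $s=-d/2$ stands for no smoothness at all. Under the assumptions stated below, which exclude one boundary case, the minimax risk is of order
$$R_n(\nu):=n^{-1}\vee n^{-\frac{8(s-a)}{4s+4p+\nu}},\qquad \nu:=\min\Big\{d,\ \frac{4p}{4p-d}\,\alpha\Big\},\qquad \alpha:=d+2s. \tag{1.2}$$
For $s<0$, the number $\alpha$ is the dimension of the most concentrated laws in the class. The effective dimension $\nu$ lies between $\alpha$ and $d$, and it depends on the error.

For $s>0$ we have $\nu=d$, which answers the question of Neubert, Comte and Johannes (2024). For $s<0$, both features of the classical theory can fail. The best quadratic estimator has risk $R_n(d)$, while in the nonparametric zone goodness-of-fit testing corresponds to $R_n(\alpha)$.

The gain comes from the nonnegativity of $P$, and no sparsity is assumed. A nonnegative measure can have large energy at high frequencies only where it has mass. Mass can be located at lower frequencies, where the problem is less ill-posed. That nonnegativity helps in inverse problems is an old idea (Donoho, Johnstone, Hoch and Stern, 1992). To our knowledge, the rate (1.2) for $\nu<d$ and the separation from testing are new.

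Section 2 introduces the estimator, and Section 3 bounds its risk. Section 4 contains the lower bounds, Section 5 the testing results and Section 6 a data-driven procedure. Technical lemmas are proved in the appendix.

## 2 Methodology

We first fix notation, then state the estimation problem and define the estimator.

**The multiplicative measurement error model.** Logarithms are taken coordinatewise. Let $F$ be the law of $\log X$ and $\Phi$ the density of $\log U$. The observations $Z_i=\log Y_i$ then have density $G=F*\Phi$. We identify $P$ with $F$.

Write $\langle t\rangle=(1+|t|^2)^{1/2}$, $\mathrm e_b(x)=e^{b\cdot x}$ and $X^z=\prod_jX_j^{z_j}$. The norm and inner product of $L^2(\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|A|$ is the Lebesgue measure of a set $A$. The relations $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters of the problem. All statements are for sufficiently large $n$.

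**The Mellin transform.** Let $\mathscr Fh(t)=\int e^{2\pi it\cdot x}h(dx)$ and $\|h\|_{H^\sigma}=\|\langle\cdot\rangle^\sigma\mathscr Fh\|$. Fix $c\in\mathbb R^d$ and put $\beta=c-\mathbf 1$. Then
$$\mathcal M_c[P](t)=\mathbb E\,X^{\beta+2\pi it}=\mathscr F(\mathrm e_\beta F)(t),\qquad \mathcal M_c[\varphi]=\mathscr F(\mathrm e_\beta\Phi).$$
The multiplicative convolution theorem is the identity $\mathrm e_\beta G=(\mathrm e_\beta F)*(\mathrm e_\beta\Phi)$.

**Estimation problem.** We estimate (1.1), and we use the same formula to define $\theta$ on signed measures. For $s>-d/2$ and $L,\Lambda\ge1$ set
$$\mathcal P(s,L,\Lambda)=\Big\{P:\ \mathbb EX^{2\beta}\le L,\ \int\langle t\rangle^{2s}|\mathcal M_c[P](t)|^2dt\le L\Lambda\Big\}.$$
For $s=-d/2$ we drop the second constraint, so that the class contains all laws with $\mathbb EX^{2\beta}\le L$. We write $\mathcal P(s,L)$ when $\Lambda=1$. Constants may depend on $L$ but never on $\Lambda$.

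**Illustration 2.1.**

(i) For $d=1$ and $\omega=1$, we have $\theta(P)=\int f^2(x)x^{2c-1}dx$, where $f$ is the density of $X$. Suitable polynomial weights give norms of derivatives.

(ii) Let $d=1$, $c=3/2$ and $\omega^2(t)=(1/4+4\pi^2t^2)^{-1}$. Then $\theta(P)=\mathbb E\min(X,X')=\int_0^\infty S^2(x)dx$, where $X'$ is an independent copy of $X$ and $S$ is the survival function. The Gini index is $1-\theta(P)/\mathbb EX$.

(iii) The choice $c=\mathbf 1$ gives additive deconvolution without moment conditions. If $\omega=\langle\cdot\rangle^a$ with $a<-d/2$, then $\theta(P-Q)$ is the squared maximum mean discrepancy for a Matérn kernel.

**Assumption A1.** The weight $\omega\ge0$ is measurable, symmetric and locally bounded. The error satisfies $\mathrm e_{2\beta}\Phi\in L^1\cap L^\infty$ and $|\mathcal M_c[\varphi](t)|\gtrsim\langle t\rangle^{-p}$.

**Remark 2.2.** For $d=1$, the integrability and boundedness conditions are those of Neubert, Comte and Johannes (2024). They imply $\mathrm e_\beta\Phi\in L^2$, and hence $p>d/2$.

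**Estimation strategy.** Define
$$\gamma=\frac{4p-d}{6p-d}\in\Big(\frac12,\frac23\Big),\qquad V_n(k)=\min\Big\{\frac{k^{2p+d/2}}n,\ k^d\Big(\frac{k^{2p-d}}n\Big)^{\gamma}\Big\}. \tag{2.1}$$
We shall see that $V_n(k)$ is the accuracy with which the energy at frequencies of order $k$ can be estimated. The first term is the classical one. Put $v_j=2^{j(2p-d)}/n$. We only use levels $j\ge0$ with $v_j\le1$. For these,
$$2^{jd}v_j\le V_n(2^j)=2^{jd}\min\{2^{jd/2}v_j,\ v_j^\gamma\}. \tag{2.2}$$

Fix a symmetric probability density $K\asymp\langle\cdot\rangle^{-d-1}$ whose Fourier transform is positive for $|t|<2$ and zero elsewhere (Lemma A.1). Let $K_j=K(2^j\cdot)$. The *local mass* at resolution $2^{-j}$ is
$$q_j=K_j*(\mathrm e_\beta F).$$
If $\mathbb EX^{2\beta}\le L$, then for a constant $C_K\ge1$,
$$0\le q_j\le C_Kq_i\quad(i\le j),\qquad \int q_j\le\sqrt L\,2^{-jd}. \tag{2.3}$$

Define $K_j^\varphi$ by $\mathscr FK_j^\varphi=\mathscr FK_j/\mathcal M_c[\varphi]$. The average of $\mathrm e_\beta(Z_i)K_j^\varphi(x-Z_i)$ over any subsample is unbiased for $q_j(x)$. Split the sample into three parts of size $\lfloor n/3\rfloor$, and let $\hat q_j^{(1)}$ and $\hat q_j^{(2)}$ be these averages over the first two parts.

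The third part selects a set $A_j\subset\mathbb R^d$. If $v_j^\gamma\ge2^{jd/2}v_j$, take $A_j=\mathbb R^d$. Otherwise call the level $j$ *localized* and put
$$\tau_j=v_j^\gamma,\qquad j_*=\big\lfloor\log_2\big(2^jv_j^{1/(6p-d)}\big)\big\rfloor.$$
For a localized level we have $2^{jd/(4p)}v_j^{1/(6p-d)}>1$, so $0\le j_*\le j$. Direct calculation gives
$$v_{j_*}\le\tau_j^2,\qquad 2^{(j-j_*)d}v_j^2\asymp\tau_j^3. \tag{2.4}$$
Divide the third part into disjoint groups of sizes $\lfloor n/(6(j_*-i+1)^2)\rfloor$, $0\le i\le j_*$. Let $\tilde q_i$ be the estimator of $q_i$ from group $i$, and set
$$A_j=\{x:\ \tilde q_i(x)>\tau_j\text{ for all }0\le i\le j_*\}.$$
Requiring a point to pass at all coarser levels is in the spirit of tree approximation (Cohen, Dahmen, Daubechies and DeVore, 2001). Here it avoids logarithmic factors.

Let $S_0=\{|t|\le1\}$ and $S_j=\{2^{j-1}<|t|\le2^j\}$ for $j\ge1$. Put $\omega_j=\sup_{S_j}\omega$. Let $W_j$ be the Fourier multiplier with symbol $\mathbb 1_{S_j}\omega^2/(\mathscr FK_j)^2$. It is positive semidefinite, and
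$$\vartheta_j:=\int_{S_j}|\mathcal M_c[P]|^2\omega^2=\langle q_j,W_jq_j\rangle,\qquad\|W_j\|\lesssim2^{2jd}\omega_j^2.$$
Our estimator is
$$\hat\theta_J=\sum_{j=0}^J\hat\vartheta_j,\qquad\hat\vartheta_j=\big\langle\hat q_j^{(1)},\,(W_j-\mathbb 1_{A_j^c}W_j\mathbb 1_{A_j^c})\,\hat q_j^{(2)}\big\rangle. \tag{2.5}$$
Its only tuning parameter is $J$. If all $A_j$ are replaced by $\mathbb R^d$, it becomes a split-sample version of the spectral cut-off estimator.

## 3 Upper bound and rates

We bound the error in each frequency band without smoothness assumptions, and then sum over the bands.

### 3.1 Upper bound

Throughout this subsection, Assumption A1 holds and $\mathbb EX^{2\beta}\le L$.

**Lemma 3.1.** Let $\xi$ be the error of the estimator of $q_j$ computed from $n'$ observations, and let $v=2^{j(2p-d)}/n'$. For every $h\in L^2$,
$$\sup_x\mathbb E\xi(x)^2\lesssim v,\qquad\mathbb E\|\xi\|^2\lesssim v,\qquad\mathbb E\langle\xi,h\rangle^2\lesssim2^{-jd}v\|h\|^2.$$

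*Proof.* The function $\mathrm e_{2\beta}G=(\mathrm e_{2\beta}F)*(\mathrm e_{2\beta}\Phi)$ has bounded $L^1$- and $L^\infty$-norms. Bounding variances by second moments, we see that $n'$ times the three quantities are at most
$$\|\mathrm e_{2\beta}G\|_\infty\|K_j^\varphi\|^2,\qquad\|\mathrm e_{2\beta}G\|_1\|K_j^\varphi\|^2,\qquad\|\mathrm e_{2\beta}G\|_\infty\|\mathscr FK_j^\varphi\|_\infty^2\|h\|^2.$$
The claim follows from $|\mathscr FK_j^\varphi(t)|\lesssim2^{j(p-d)}\mathbb 1\{|t|\le2^{j+1}\}$. ∎

The next lemma shows that the selected set is small and misses little energy.

**Lemma 3.2.** For a localized level $j$,
$$\mathbb E|A_j|\lesssim\frac{2^{-j_*d}}{\tau_j},\qquad\mathbb E\|\mathbb 1_{A_j^c}q_j\|^4\lesssim(2^{-jd}\tau_j)^2.$$

*Proof.* Write $\tau=\tau_j$. By Lemma 3.1 and (2.4), both the supremum and the integral of $4\operatorname{Var}\tilde q_i(x)/\tau^2$ are at most $\rho_{j_*-i}$, where
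$$\rho_h=C(h+1)^22^{-h(2p-d)}.$$
This sequence is summable. Since it tends to zero, we also have $\prod_{0\le h<H}\rho_h\lesssim4^{-dH}$ uniformly in $H$.

Let $E_i=\{q_i>\tau/2\}$. By (2.3), $|E_i|\lesssim2^{-id}/\tau$. Suppose that $i\le j_*$ is the largest index with $x\in E_i$. Chebyshev's inequality and the independence of the groups give
$$\mathbb P(x\in A_j)\le\prod_{i<i'\le j_*}\rho_{j_*-i'}\lesssim4^{-d(j_*-i)}.$$
If $x$ lies in none of $E_0,\dots,E_{j_*}$, the same argument gives $\mathbb P(x\in A_j)\lesssim4^{-dj_*}\operatorname{Var}\tilde q_0(x)/\tau^2$. Integrating and using $\tau\le1$, we obtain
$$\mathbb E|A_j|\lesssim\sum_{i\le j_*}\frac{2^{-id}4^{-d(j_*-i)}}\tau+4^{-dj_*}\lesssim\frac{2^{-j_*d}}\tau.$$

If $q_j(x)\ge2C_K\tau$, then (2.3) gives $q_i(x)\ge q_j(x)/C_K\ge2\tau$ for all $i\le j_*$. Hence
$$\mathbb P(x\notin A_j)\le\sum_{i\le j_*}\frac{4\operatorname{Var}\tilde q_i(x)}{q_i(x)^2}\lesssim\frac{\tau^2}{q_j(x)^2}.$$
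It follows that $q_j(x)^2\,\mathbb P(x\notin A_j)^{1/2}\lesssim\tau q_j(x)$. This inequality is trivial when $q_j(x)<2C_K\tau$, so it holds for all $x$. Minkowski's integral inequality and (2.3) give the second bound. ∎

**Proposition 3.3.** There is a constant $C_1$, not depending on $\omega$, such that for all $j$ with $v_j\le1$,
$$\mathbb E(\hat\vartheta_j-\vartheta_j)^2\le C_1^2\Big(\omega_j^4V_n(2^j)^2+\frac{\omega_j^22^{2jp}}n\,\vartheta_j\Big).$$

*Proof.* We drop the index $j$ from $A$, $W$, $q$, $v$ and $\tau$. Put $\xi_i=\hat q^{(i)}-q$ and $\bar q=\mathbb 1_{A^c}q$. Then
$$\begin{aligned}\hat\vartheta_j-\vartheta_j={}&\langle\xi_1+\xi_2,Wq\rangle-\langle\bar q,W\bar q\rangle-\langle\xi_1+\xi_2,\mathbb 1_{A^c}W\bar q\rangle\\&+\langle W\mathbb 1_A\xi_1,\xi_2\rangle+\langle\xi_1,\mathbb 1_{A^c}W\mathbb 1_A\xi_2\rangle,\end{aligned}$$
where $\xi_1$, $\xi_2$ and $A$ are independent. We bound the second moment of each term.

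For the first term, Lemma 3.1 and $\|Wq\|^2\le\|W\|\vartheta_j$ give the order $\omega_j^22^{jd}v\,\vartheta_j$, as required.

The second and third terms vanish unless $j$ is localized. In that case Lemmas 3.1 and 3.2 give the orders $\omega_j^42^{2jd}\tau^2$ and $\omega_j^42^{2jd}v\tau$. Both are at most $\omega_j^4V_n(2^j)^2$, because $v\le\tau$.

For each of the last two terms, condition on $A$ and on the error multiplied by $\mathbb 1_A$. Lemma 3.1 gives the order
$$2^{-jd}v\,\|W\|^2\,\mathbb E\|\mathbb 1_A\xi_1\|^2\lesssim\omega_j^42^{3jd}v^2\min\{1,\mathbb E|A|\}.$$
If $j$ is not localized, this is at most $\omega_j^4V_n(2^j)^2$ by (2.2). If $j$ is localized, the same order follows from Lemma 3.2 and (2.4). ∎

**Remark 3.4.** A larger threshold shrinks $A_j$ and so reduces the variance, but it discards more energy. A smaller threshold can be tested reliably only at a coarser resolution. The two relations in (2.4) balance these effects and determine $\gamma$.

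### 3.2 Rates

**Assumption A2.** We have $\omega\asymp\langle\cdot\rangle^a$, $s\ge-d/2$ and $s>a$. If $s=-d/2$, then $p\ne s-2a$.

With $\alpha$ and $\nu$ as in (1.2), put
$$D_1=2s+2p+\frac d2,\qquad D_2=2s+2p+\frac{2p\alpha}{4p-d},\qquad D=D_1\wedge D_2=2s+2p+\frac\nu2.$$
Then $D\ge2p-d$, and (2.1) can be written as
$$V_n(k)=k^{-2s}\min\{k^{D_1}/n,\ (k^{D_2}/n)^\gamma\}. \tag{3.1}$$

**Corollary 3.5.** Let Assumptions A1 and A2 hold, and let $J=\lfloor D^{-1}\log_2n\rfloor$. Then
$$\sup_{P\in\mathcal P(s,L)}\mathbb E|\hat\theta_J-\theta(P)|^2\lesssim R_n(\nu).$$

*Proof.* We have $\vartheta_j\lesssim2^{-2j(s-a)}$. For $s=-d/2$ this follows from $|\mathcal M_c[P]|^2\le L$. By Proposition 3.3, the root mean squared error is at most of order
$$2^{-2J(s-a)}+\sum_{j\le J}2^{2ja}V_n(2^j)+n^{-1/2}\sum_{j\le J}2^{j(2a+p-s)}. \tag{3.2}$$
Let $\varrho=\min\{1/2,\,2(s-a)/D\}$, so that $R_n(\nu)=n^{-2\varrho}$. The first term is $O(n^{-\varrho})$.

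For $j\le J$ put $y_j=2^{jD}/n\le1$. Then $2^{-2j(s-a)}\le n^{-\varrho}y_j^{-\varrho}$. By (3.1), the second term is at most $n^{-\varrho}\sum_jy_j^{\gamma-\varrho}$, which is $O(n^{-\varrho})$ because $\gamma>1/2$.

If $2a+p-s<0$, the third term is $O(n^{-1/2})$. Otherwise $2(s-a)\le s+p\le D/2$, and Assumption A2 excludes equality in both places. Thus $\varrho<1/2$, and the third term is at most $n^{-\varrho}\sum_jy_j^{1/2-\varrho}\lesssim n^{-\varrho}$. ∎

**Remark 3.6.** In the case excluded by Assumption A2, (3.2) gives the risk bound $(\log n)^2/n$.

Smoothness enters the proof only through $\int_{S_j}|\mathcal M_c[P]|^2\lesssim2^{j(d-\alpha)}$. This also holds if $F$ has compact support and gives mass $O(\rho^\alpha)$ to balls of radius $\rho$, with $\alpha\le d$, since then $\|q_j\|_\infty\lesssim2^{-j\alpha}$. Bounded densities on compact $\alpha$-dimensional submanifolds are therefore covered.

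## 4 Lower bounds

### 4.1 Minimax rates

For the lower bounds, the error must be smoothing of order $p$ in a strip containing $\mathbf 1$ and $c$.

**Assumption A3.** There is a finite set $B\subset\mathbb R^d$ whose convex hull contains $0$ and $\beta$ in its interior, such that for every $b\in B$,
$$\mathrm e_{2b}\Phi\in L^1\cap L^\infty,\qquad|\mathcal M_{\mathbf 1+b}[\varphi](t)|\lesssim\langle t\rangle^{-p}.$$

For $d=1$, Assumptions A1 and A3 hold for Beta$(b_0,p)$ errors with $p\ge1$ and $2c-2>-b_0$. They also hold, with $p=1$, for the Pareto density $x^{-2}\mathbb 1_{(1,\infty)}(x)$ if $c<3/2$. In any dimension they hold if $\log U$ is a standard normal vector multiplied by the square root of an independent Gamma variable with shape $p/2>d/2$ and rate larger than $2|\beta|^2$. For errors with independent coordinates in $d\ge2$, Assumption A1 holds with $p$ the sum of the coordinate orders, but Assumption A3 does not. For those errors we claim only the upper bounds.

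In Sections 4 and 5, Assumptions A1–A3 hold and $L\ge L_0$ for a sufficiently large constant $L_0$.

**Theorem 4.1.** Uniformly in $\Lambda\ge1$ and $1\le k\le n^{1/(2p-d)}$,
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(s,L,\Lambda)}\mathbb E|\hat\theta-\theta(P)|^2\gtrsim\frac1n\vee k^{4a}\big(\Lambda k^{-2s}\wedge V_n(k)\big)^2,$$
where the infimum is over all estimators.

We state the consequences before turning to the proof. Taking $k=n^{1/D}$, for which $V_n(k)=k^{-2s}$, and using Corollary 3.5 gives the main result.

**Corollary 4.2 (Minimax rate).**
$$\inf_{\hat\theta}\sup_{P\in\mathcal P(s,L)}\mathbb E|\hat\theta-\theta(P)|^2\asymp R_n(\nu).$$

Call an estimator *quadratic* if it is a U-statistic of order two whose kernel is square integrable under every law in the class. The kernel may depend on $n$, and it may contain constant and linear parts.

**Theorem 4.3 (Quadratic estimators).** The minimax risk over $\mathcal P(s,L)$ among quadratic estimators is of order $R_n(d)$.

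Note that $\nu<d$ if and only if $s<-d^2/(8p)$. This is the second elbow. The next result shows that it also occurs for smooth densities when the Sobolev radius is large.

**Corollary 4.4 (Concentrated densities).** Let $\omega=1$ and $0<s<p$. Uniformly in $1\le\Lambda\le n^{\alpha/(2p-d)}$, the minimax risk over $\mathcal P(s,L,\Lambda)$ is of order
$$\Lambda^2\min\big\{(n\Lambda)^{-4s/D_1},\ (n\Lambda^{1/\gamma})^{-4s/D_2}\big\}.$$
The second term is the smaller one if and only if $\Lambda>n^{(8ps+d^2)/((4p-d)(2p+d))}$.

*Proof.* Let $k\in[1,n^{1/(2p-d)}]$ solve $\Lambda k^{-2s}=V_n(k)$. By (3.1), the displayed expression equals $V_n(k)^2$, so Theorem 4.1 gives the lower bound. For the upper bound take $J=\lfloor\log_2k\rfloor$. Since $\vartheta_j\lesssim\Lambda2^{-2js}$, Proposition 3.3 bounds the root mean squared error by a multiple of
$$\Lambda k^{-2s}+V_n(k)+(\Lambda k^{-2s}\,k^{2p}/n)^{1/2}\le3V_n(k).$$
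The last claim follows by comparing exponents. ∎

**Illustration 4.5.** Table 1 shows the rates for $\int S^2$ from Illustration 2.1 (ii). Over all laws with $\mathbb EX\le L$, the parametric rate is attainable for $p<3/2$. Quadratic estimators attain it only for $p\le5/4$.

*Table 1: Order of the risk for $d=1$ and $a=-1$.*

| Class | Error | Best quadratic estimator | Minimax |
|---|---|---|---|
| all laws | $p\ne3/2$ | $n^{-1}\vee n^{-4/(4p-1)}$ | $n^{-1}\vee n^{-2/(2p-1)}$ |
| all laws | $p=2$ | $n^{-4/7}$ | $n^{-2/3}$ |
| $-\frac12<s<-\frac1{16}$ | $p=2$ | $n^{-8(s+1)/(4s+9)}$ | $n^{-14(s+1)/(11s+16)}$ |
| $-\frac1{16}\le s<\frac14$ | $p=2$ | $n^{-8(s+1)/(4s+9)}$ | $n^{-8(s+1)/(4s+9)}$ |
| $s\ge\frac14$ | $p=2$ | $n^{-1}$ | $n^{-1}$ |

### 4.2 Construction of the hypotheses

We place $m$ narrow peaks, each at one of $r$ sites of its own cluster. The low moments of a cluster do not depend on the site, which makes the site hard to learn. Under the alternative, each peak also carries an oscillation with a random sign. For $s\ge0$ and $\Lambda=1$, the construction reduces to the usual hypercube.

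Fix an integer $N>\max\{p,|s|,|a|\}$ and a probability density $\chi\in C_c^\infty((0,1)^d)$. Choose $\psi_0\in C_c^\infty((0,1)^d)$ such that $\psi=(\nabla^2)^N\psi_0$ is nonzero and $|\psi|\le\chi$. Let $F_\circ$ be the probability density proportional to $1/\sum_{b\in B}\mathrm e_{2b}$, and let $G_\circ=F_\circ*\Phi$.

The parameters are a frequency $k\ge1$, an energy $0<\delta\le k^d$ and an integer $1\le r_1\le k/m_1$, where $m_1=\lfloor k(1\vee\delta)^{-1/d}\rfloor$. Put
$$m=m_1^d,\qquad r=r_1^d,\qquad\ell=r_1/k,\qquad\mu=\tfrac12\sqrt{1\wedge\delta}.$$
Then $\mu^2k^d/m\asymp\delta$.

For $i\in\mathcal I=\{0,\dots,r_1-1\}^d$, let $\chi_i(x)=r\chi(r_1x-i)$. Its moments lie in $[0,1]$, and the Gram matrix of the monomials of degree less than $N$ with respect to $\chi$ is invertible. Hence there is a polynomial $\Pi_i$ such that $\Pi_i\chi$ and $\chi_i$ have the same moments of order less than $N$, and $|\Pi_i|\le C_0$ on the unit cube. The constant $C_0\ge1$ depends only on $\chi$ and $N$. Therefore
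$$\kappa_i=\chi+(\chi_i-\Pi_i\chi)/C_0\ \ge\ \chi_i/C_0$$
is a probability density whose moments of order less than $N$ do not depend on $i$.

Enumerate the grid $m_1^{-1}\{0,\dots,m_1-1\}^d$ as $x_1,\dots,x_m$. For a small constant $\eta>0$ set
$$\kappa_{li}(x)=\ell^{-d}\kappa_i\Big(\frac{x-x_l}\ell\Big),\qquad\zeta_{li}(x)=\frac{\eta\mu k^d}m\,\psi\big(k(x-x_l)-i\big).$$
For positions $u\in\mathcal I^m$ and signs $\varepsilon\in\{-1,1\}^m$, define
$$F_u=(1-\mu)F_\circ+\frac\mu m\sum_{l}\kappa_{lu_l},\qquad\zeta_{u,\varepsilon}=\sum_l\varepsilon_l\zeta_{lu_l},\qquad F_{u,\varepsilon}=F_u+\zeta_{u,\varepsilon}.$$
Finally, let $\Gamma$ be the matrix indexed by the $mr$ sites $w=(l,i)$, with entries
$$\Gamma_{ww'}=8n\int\frac{(\zeta_w*\Phi)(\zeta_{w'}*\Phi)}{G_\circ}.$$

**Lemma 4.6.** Let $\eta$ be small enough and $\delta\le\Lambda k^{-2s}$. Then $F_\circ$, $F_u$ and $F_{u,\varepsilon}$ belong to $\mathcal P(s,L_0,\Lambda)$, and $|\zeta_{u,\varepsilon}*\Phi|\le G_\circ/4$. Moreover, for constants $c_0,C>0$,
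$$\theta(\zeta_{u,\varepsilon})\ge\Delta:=c_0\eta^2k^{2a}\delta,\qquad\|\Gamma\|\le\lambda:=C\eta^2nk^{-2p}\delta/m.$$

Draw $u$ and $\varepsilon$ uniformly and independently. Given them, let $\mathcal N_0,\mathcal N_1,\mathcal N_2$ be independent Poisson processes. With $G_u=F_u*\Phi$, the intensities of $\mathcal N_0$ and $\mathcal N_1$ are $2nG_u$ and $2nG_u-nG_\circ/2$. The intensity of $\mathcal N_2$ is
$$nG_\circ/2\quad\text{under }\mathbb P_0,\qquad\qquad nG_\circ/2+2n\,\zeta_{u,\varepsilon}*\Phi\quad\text{under }\mathbb P_1.$$

**Lemma 4.7.** Suppose that
$$nk^{-2p}\delta\lesssim\sqrt{mr}\qquad\text{and}\qquad r\le m^{d/(4p-d)}. \tag{4.1}$$
If $\eta$ is a small enough constant, then every randomized test $\phi$ based on $(\mathcal N_0,\mathcal N_1,\mathcal N_2)$ satisfies
$$\mathbb E_1\phi\le\tfrac18+\sqrt{2\,\mathbb E_0\phi}.$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 4.1.* We start with the parametric term. The class contains the mixtures $(1-t)F_\circ+t\chi$, and on them $\theta$ is a polynomial in $t$ of degree exactly two. Choose $t_0\in(0,1)$ at which its derivative is nonzero. The $\chi^2$-divergence between the laws of one observation at $t$ and at $t_0$ is $O((t-t_0)^2)$. Le Cam's two-point bound gives the order $1/n$.

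For the other term, take
$$\delta=\Lambda k^{-2s}\wedge V_n(k),\qquad r_1=\big\lfloor\min\{k/m_1,\ m^{1/(4p-d)}\}\big\rfloor.$$
Then $mr\asymp\min\{k^d,m^{4p/(4p-d)}\}$, and the second condition in (4.1) holds. The first term in (2.1) gives $nk^{-2p}\delta\le k^{d/2}$. This suffices for the first condition when $\delta\le1$, since then $m\asymp k^d$. If $\delta>1$, put $v=k^{2p-d}/n$. Then $1/m\asymp\delta k^{-d}\le v^\gamma$, so in addition
$$nk^{-2p}\delta\asymp\frac1{mv}\lesssim m^{1/\gamma-1}=m^{2p/(4p-d)}.$$
Thus (4.1) holds in both cases.

Let $\hat\theta$ have maximal risk $\mathcal R$. We apply it to a Poisson process by choosing $n$ of its points at random, and return $0$ if there are fewer. Simulate an independent Poisson process $\mathcal N_2'$ with the known intensity $nG_\circ/2$. Let $T$ be the estimate from $\mathcal N_1+\mathcal N_2$, and let $T'$ be the estimate from $\mathcal N_1+\mathcal N_2'$.

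The target of $T'$ is always $\theta(F_u)$. The target of $T$ is $\theta(F_u)$ under $\mathbb P_0$ and $\theta(F_{u,\varepsilon})$ under $\mathbb P_1$. Each estimate misses its target by $\Delta/4$ or more with probability at most
$$\varpi=16\mathcal R/\Delta^2+\mathbb P(\mathrm{Poisson}(2n)<n).$$
By the parallelogram identity,
$$\theta(F_{u,\varepsilon})+\theta(F_{u,-\varepsilon})-2\theta(F_u)=2\theta(\zeta_{u,\varepsilon})\ge2\Delta.$$
So $\theta(F_{u,\varepsilon})\ge\theta(F_u)+\Delta$ with probability at least $1/2$.

The test $\phi=\mathbb 1\{T-T'>\Delta/2\}$ therefore satisfies $\mathbb E_0\phi\le2\varpi$ and $\mathbb E_1\phi\ge1/2-2\varpi$. Lemma 4.7 forces $\varpi>1/40$. Hence $\mathcal R\gtrsim\Delta^2\asymp k^{4a}\delta^2$. ∎

*Proof of Theorem 4.3.* Replace all $A_j$ in (2.5) by $\mathbb R^d$. The proofs of Proposition 3.3 and Corollary 3.5, with $D_1$ in place of $D$, give the bound $R_n(d)$. Averaging over permutations of the sample produces a quadratic estimator whose risk is no larger.

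For the lower bound, take $k=n^{1/D_1}$, $\delta=k^{-2s}$ and $r_1=\lfloor k/m_1\rfloor$. Then $mr\asymp k^d$ and $\lambda\lesssim\sqrt{r/m}$. Let $T$ be a quadratic estimator with maximal risk $\mathcal R$, and let $h$ be the canonical part of its kernel under $G_\circ$. Hoeffding's decomposition at $F_\circ$ gives
$$\|h\|^2_{L^2(G_\circ\otimes G_\circ)}\le n^2\mathcal R.$$

Each $\zeta_w*\Phi$ integrates to zero. Averaging over $u$ and $\varepsilon$, we therefore find that the mean of $\mathbb E_{F_{u,\varepsilon}}T-\mathbb E_{F_u}T$ equals
$$\frac1r\sum_w\iint h(z,z')\,(\zeta_w*\Phi)(z)\,(\zeta_w*\Phi)(z')\,dz\,dz'.$$
By the Cauchy–Schwarz inequality, its absolute value is at most
$$\frac{n\sqrt{\mathcal R}}r\cdot\frac{\|\Gamma\|_{\mathrm{HS}}}{8n}\le\lambda\sqrt{m/r}\,\sqrt{\mathcal R}\lesssim\sqrt{\mathcal R}.$$
The mean of $\theta(F_{u,\varepsilon})-\theta(F_u)$ is at least $\Delta$, and every bias is at most $\sqrt{\mathcal R}$. Thus $\sqrt{\mathcal R}\gtrsim\Delta\asymp n^{-2(s-a)/D_1}$. The term $1/n$ comes from Theorem 4.1. ∎

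## 5 Link to testing

Consider testing $P=Q$ against $\theta(P-Q)\ge\Delta$ for $P,Q\in\mathcal P(s,L)$, with both error probabilities at most $1/5$. Let $\Delta_n^{\rm two}$ be the infimum of the $\Delta$ for which this is possible from two independent noisy samples of size $n$. Let $\Delta_n^{\rm gof}$ be the same quantity for one sample and known $Q$, maximized over $Q\in\mathcal P(s,L)$.

**Theorem 5.1.** Let $-d/2<s<0$ and $8(s-a)\le4s+4p+\nu$. Then
$$\Delta_n^{\rm two}\asymp n^{-\frac{4(s-a)}{4s+4p+\nu}},\qquad\Delta_n^{\rm gof}\asymp n^{-\frac{4(s-a)}{4s+4p+\alpha}}.$$

**Remark 5.2.** The minimax estimation risk is of order $(\Delta_n^{\rm two})^2$. Since $\alpha<\nu$, no goodness-of-fit problem in the class yields a sharp lower bound for estimation. This is so even for $-d^2/(8p)\le s<0$, where quadratic estimators are optimal. For directly observed discrete distributions in total variation, a gap between the two testing problems is well known (Chan, Diakonikolas, Valiant and Valiant, 2014).

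When $Q$ is known, its local masses $q_i^Q$ can be used to select the sets. For $0<\tau\le1$, put $B_0=\mathbb R^d$ and $B_i=\{q_i^Q>\tau/C_K\}$ for $i\ge1$, and define
$$\mathcal E_i(\tau)=2^{id}\int_{B_i}(q_i-q_i^Q)^2.$$
The following deterministic inequality is proved in Appendix C.

**Lemma 5.3.** For all $j\ge0$, we have $2^{jd}\|q_j-q_j^Q\|^2\lesssim\tau+\sum_{i\le j}\mathcal E_i(\tau)$.

*Proof of Theorem 5.1.* Put $D_0=2s+2p+\alpha/2$.

*Lower bounds.* For two samples, use the construction in the proof of Theorem 4.1 with $\Lambda=1$ and $k=n^{1/D}$. Draw the samples from $\mathcal N_0$ and $\mathcal N_1+\mathcal N_2$. A test with errors at most $1/5$ at separation $\Delta$ would give $\mathbb E_0\phi\le1/5+o(1)$ and $\mathbb E_1\phi\ge4/5-o(1)$. This contradicts Lemma 4.7.

For goodness of fit, take $r=1$, $k=n^{1/D_0}$ and $\delta=k^{-2s}$. Then $m\asymp k^\alpha$, so (4.1) holds. The null $F_u$ is now deterministic, and the same contradiction follows.

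*Upper bounds.* Suppose that a statistic $T$ and a parameter $\mathcal E\ge0$ satisfy
$$\mathbb E(T-\mathcal E)^2\lesssim\Delta^2+\Delta\mathcal E,\qquad\theta(P-Q)\lesssim\Delta+\mathcal E, \tag{5.1}$$
and that $\mathcal E=0$ when $P=Q$. By Chebyshev's inequality, rejecting when $T$ exceeds a large multiple of $\Delta$ then succeeds at a separation of order $\Delta$. It remains to verify (5.1) in both problems.

For two samples, apply (2.5) to the differences of the estimated local masses, and let $A_j$ be the union of the two selected sets. The bounds of Lemmas 3.1 and 3.2 persist, and so does Proposition 3.3, with $P-Q$ in place of $P$. Together with (2.2) and the proof of Corollary 3.5, it gives (5.1) with $\mathcal E=\theta(P-Q)$ and $\Delta=n^{-2(s-a)/D}$.

For goodness of fit, let $J=\lfloor D_0^{-1}\log_2n\rfloor$, $t_j=v_j^{2/3}$ and $\Delta=n^{-2(s-a)/D_0}$. Since $\nu<2\alpha$, we have $2(s-a)\le D/2<2D_0/3$. Hence
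$$\sum_{j\le J}2^{j(2a+d)}t_j=\sum_{j\le J}2^{-2j(s-a)}(2^{jD_0}/n)^{2/3}\lesssim\Delta. \tag{5.2}$$
Put $\mathcal E=\sum_{j\le J}2^{j(2a+d)}\sum_{i\le j}\mathcal E_i(t_j)$. Lemma 5.3, the bound on $\|W_j\|$ and (5.2) give the second part of (5.1).

The statistic $2^{id}\int_{B_i}(\hat q_i^{(1)}-q_i^Q)(\hat q_i^{(2)}-q_i^Q)$ is unbiased for $\mathcal E_i(t_j)$. For $i\ge1$ we have $|B_i|\lesssim2^{-id}/t_j$. So for all $i\ge0$, Lemma 3.1 bounds its variance by a multiple of $v_i^2/t_j+v_i\mathcal E_i(t_j)$. The standard deviations for $i\le j$ therefore sum to at most a multiple of
$$t_j+\Big(t_j\sum_{i\le j}\mathcal E_i(t_j)\Big)^{1/2}.$$
Let $T$ be the resulting unbiased estimator of $\mathcal E$. The Cauchy–Schwarz inequality and (5.2) give the first part of (5.1). ∎

## 6 Data-driven estimation

The cut-off in Corollary 3.5 depends on $s$. We remove this dependence by two standard devices: a median over subsamples, and thresholding of blocks (compare Cai and Low, 2006).

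Split the sample into $M=\lceil32\log n\rceil$ groups of size $n'=\lfloor n/M\rfloor$. For each $j$ with $2^{j(2p-d)}\le n'$, compute $\hat\vartheta_j$ in every group and let $\bar\vartheta_j$ be a median of the results. With $z_j=\omega_j^2V_{n'}(2^j)$, define
$$\check\theta=n\wedge\sum_j\bar\vartheta_j\,\mathbb 1\{\bar\vartheta_j>(1+3C_1)z_j\}.$$
This estimator uses the moment bound $L$ through $C_1$, but it does not use $s$.

**Theorem 6.1.** Under Assumptions A1 and A2,
$$\sup_{P\in\mathcal P(s,L)}\mathbb E|\check\theta-\theta(P)|^2\lesssim R_{n/\log n}(\nu).$$

*Proof.* Put $z_j'=\omega_j^22^{2jp}/n'$, so that $z_j'\le z_j$. By Proposition 3.3 and the inequalities of Chebyshev and Hoeffding,
$$|\bar\vartheta_j-\vartheta_j|\le2C_1(z_j^2+z_j'\vartheta_j)^{1/2}$$
holds for all $j$ outside an event of probability $O(n^{-4}\log n)$. Since $0\le\check\theta\le n$, that event contributes $o(1/n)$ to the risk.

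On its complement, a band with $\vartheta_j\le z_j$ is discarded and has error $\vartheta_j$. Any other band has error at most of order $z_j+(z_j'\vartheta_j)^{1/2}\le2\vartheta_j$. In both cases the error is at most of order
$$\min\{\vartheta_j,\ z_j+(z_j'\vartheta_j)^{1/2}\}.$$
Use the second bound when $2^{jD}\le n'$ and the first otherwise. The total, including the bands that are not estimated, is bounded by a multiple of (3.2) with $n'$ in place of $n$. ∎

We do not claim that the logarithmic factor is optimal.

## Appendix

### A Auxiliary results

**Lemma A.1.** A kernel $K$ as in Section 2 exists. For $C_K$ large enough, (2.3) holds. Moreover, for every cube $I$ of side $2^{-i}$ and all $x,x'\in I$,
$$q_i(x')\le C_K\min\{q_i(x),q_{i+1}(x)\},\qquad2^{jd}\int_Iq_j\le C_Kq_i(x)\quad(j\ge i). \tag{A.1}$$

*Proof.* Let $\mathscr Fg$ be smooth, even, positive on the open unit ball and zero elsewhere. Convolve $g^2/\|g\|^2$ with the Poisson kernel, which is proportional to $\langle x\rangle^{-d-1}$ and has Fourier transform $e^{-2\pi|t|}$. Since $g$ is a Schwartz function, the result is of order $\langle x\rangle^{-d-1}$. Its Fourier transform has the required support and positivity.

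The pointwise inequalities are linear in the measure $\mathrm e_\beta F$, so it suffices to check them for a unit mass at a point $y$. All but the last follow directly from $K\asymp\langle\cdot\rangle^{-d-1}$. In the last one the left side is at most $1$, which suffices when $|x-y|\le2\sqrt d\,2^{-i}$. Otherwise it is at most of order $2^{(j-i)d}(2^j|x-y|)^{-d-1}\le(2^i|x-y|)^{-d-1}$. Finally, $\int q_j=2^{-jd}\mathbb EX^\beta\le2^{-jd}\sqrt L$. ∎

**Lemma A.2.** Let Assumption A3 hold, and let $h$ be smooth and supported in $[0,1]^d$.

(i) For fixed $b$ and $\sigma$, we have $\|\mathrm e_bh\|_{H^\sigma}\asymp\|h\|_{H^\sigma}$.

(ii) The function $\mathrm e_\beta F_\circ$ is a Schwartz function, $\mathrm e_{2\beta}F_\circ$ is integrable, and
$$|h*\Phi|\lesssim\|h\|_1G_\circ,\qquad\int\frac{(h*\Phi)^2}{G_\circ}\lesssim\|h\|^2_{H^{-p}}.$$

(iii) If $h$ is a linear combination of the $\zeta_w$, then $\|h\|_{H^\sigma}\asymp k^\sigma\|h\|$ for $|\sigma|\le2N$.

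*Proof.* (i) On the unit cube, $\mathrm e_b$ and $\mathrm e_{-b}$ agree with functions in $C_c^\infty$. Multiplication by such a function is bounded on $H^\sigma$.

(ii) For some $\epsilon>0$ we have $\max_{b\in B}b\cdot x\ge\epsilon|x|+\max\{0,\beta\cdot x\}$. Every derivative of $F_\circ$ is bounded by a multiple of $F_\circ$. This proves the first two claims.

The function $\log F_\circ$ is Lipschitz, so $G_\circ\gtrsim F_\circ$. Assumption A3 gives $\Phi\lesssim F_\circ$, and the pointwise bound follows. By Plancherel's identity and (i),
$$\int\frac{(h*\Phi)^2}{G_\circ}\lesssim\sum_{b\in B}\|(\mathrm e_bh)*(\mathrm e_b\Phi)\|^2\lesssim\sum_{b\in B}\|\mathrm e_bh\|^2_{H^{-p}}\lesssim\|h\|_{H^{-p}}^2.$$

(iii) The $\zeta_w$ are supported in disjoint cubes, which gives the upper bound for $\sigma=2N$. Replacing $\psi$ by $\psi_0$ shows that $h=k^{-2N}(\nabla^2)^Nh_0$ with $\|h_0\|\asymp\|h\|$. This gives the upper bound for $\sigma=-2N$, and Hölder's inequality gives it in between. The lower bounds follow from $\|h\|^2\le\|h\|_{H^\sigma}\|h\|_{H^{-\sigma}}$. ∎

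We also use two standard facts. First, if $\mathsf L_1,\mathsf L_2$ are the likelihood ratios of Poisson processes with integrable intensities $g_1,g_2$ relative to the intensity $g_0$, then
$$\mathbb E_{g_0}[\mathsf L_1\mathsf L_2]=\exp\int\frac{(g_1-g_0)(g_2-g_0)}{g_0}. \tag{A.2}$$
Second, for independent uniform sign vectors $\varepsilon,\varepsilon'$ and a matrix $A$ with $\|A\|^2\le1/2$,
$$\mathbb E\,e^{\varepsilon^\top A\varepsilon'}\le\det(I-A^\top A)^{-1/2}\le e^{\|A\|_{\rm HS}^2}. \tag{A.3}$$
For the first inequality, use $\cosh x\le e^{x^2/2}$ to replace each sign vector in turn by a standard normal vector.

### B Proofs of Section 4

*Proof of Lemma 4.6.* We have $|\zeta_{li}|\le\eta C_0\mu\kappa_{li}/m$ and $\int\zeta_{li}=0$. So $F_{u,\varepsilon}$ is a probability density for $\eta\le1/C_0$. The moment constraint holds because the perturbations are supported in the unit cube.

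Next, $\|\zeta_{u,\varepsilon}\|_1\le\eta$ and $\|\zeta_w\|^2\asymp\eta^2\delta/m$. Lemma A.2 now gives the stated bounds on $\zeta_{u,\varepsilon}*\Phi$, $\theta(\zeta_{u,\varepsilon})$ and $\Gamma$. It also gives $\|\zeta_{u,\varepsilon}\|_{H^s}^2\lesssim\delta k^{2s}\le\Lambda$.

Let $f_u=m^{-1}\sum_l\kappa_{lu_l}$. Since $\mu^2k^d/m\asymp\delta$, it remains to prove, for $s>-d/2$, that
$$\|f_u\|_{H^s}^2\lesssim1+k^{2s+d}/m.$$
The clusters have disjoint supports, and each derivative of $\kappa_{li}$ of order $j$ has squared norm $O(k^{2j+d})$. This proves the bound for integers $s\ge0$, and Hölder's inequality extends it to all $s\ge0$.

For $s<0$ we use the Riesz energy formula (Mattila, 2015, Chapter 3). For $0<\alpha<d$ it states that
$$\int|t|^{\alpha-d}|\mathscr Ff_u(t)|^2dt=C\iint|x-y|^{-\alpha}f_u(x)f_u(y)\,dx\,dy,$$
and the left side dominates $\|f_u\|_{H^s}^2$. A ball of radius $\rho$ meets $O(1+m\rho^d)$ clusters, and $\kappa_{li}\lesssim k^d$. Its $f_u$-mass is therefore at most of order $\rho^d+\min\{1,(k\rho)^d\}/m$. Hence, uniformly in $x$,
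$$\int|x-y|^{-\alpha}f_u(y)\,dy\lesssim1+\int_0^1\Big(\rho^d+\frac{\min\{1,(k\rho)^d\}}m\Big)\frac{d\rho}{\rho^{\alpha+1}}\lesssim1+\frac{k^\alpha}m.$$
This completes the proof. ∎

*Proof of Lemma 4.7.* Both hypotheses are mixtures. However, given $\mathcal D=(\mathcal N_0,\mathcal N_1)$, the null hypothesis for $\mathcal N_2$ is simple. We apply the truncated second moment method (Ingster and Suslina, 2003) to the posterior law of $u$ given $\mathcal D$. This law is the same under both hypotheses, but it need not be a product measure.

By (4.1), we have $r\le m$ and $\lambda\lesssim\eta^2\sqrt{r/m}$. We may therefore assume that $\lambda\le1/2$.

*Step 1: the positions remain uncertain.* Define the vector $\pi(u)$, indexed by the sites, by
$$\pi_{li}(u)=\mathbb P(u_l=i\mid\mathcal D,u_1,\dots,u_{l-1}).$$
We claim that
$$\mathbb E|\pi(u)|^2\le C_2m/r \tag{B.1}$$
for a constant $C_2$ that does not depend on $\eta$.

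Fix $l$ and all positions other than $u_l$. Let $p_i$ be the density of $\mathcal D$ when $u_l=i$. The difference $\kappa_{li}-\kappa_{li'}$ is supported in a cube of side $\ell$, and its moments of order less than $N$ vanish. Its Fourier transform is therefore $O(\min\{1,(\ell|t|)^N\})$. Since $N>p>d/2$, this gives
$$\|\kappa_{li}-\kappa_{li'}\|^2_{H^{-p}}\lesssim\ell^{2p-d}.$$
Both intensities in $\mathcal D$ are at least $nG_\circ/2$. By (A.2), Lemma A.2 (ii) and (4.1),
$$\log\int\frac{p_i^2}{p_{i'}}\lesssim\frac{n\mu^2\ell^{2p-d}}{m^2}\asymp\frac{nk^{-2p}\delta}m\,r^{(2p-d)/d}\lesssim\frac{r^{(4p-d)/(2d)}}{\sqrt m}\le1.$$

Let $\bar p=r^{-1}\sum_ip_i$. Given $\mathcal D$ and all other positions, the probability that $u_l=i$ is $p_i/(r\bar p)$. By convexity of $x\mapsto1/x$, the expected sum of squares of these probabilities is
$$\frac1{r^2}\sum_i\int\frac{p_i^2}{\bar p}\le\frac1{r^3}\sum_{i,i'}\int\frac{p_i^2}{p_{i'}}\le\frac{C_2}r.$$
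By Jensen's inequality, conditioning on fewer positions can only decrease this quantity. Summing over $l$ proves (B.1). Consequently the event $\Omega=\{|\pi(u)|^2\le8C_2m/r\}$ has probability at least $7/8$.

*Step 2: the second moment.* Let $\mathsf L_{u,\varepsilon}(\mathcal N_2)$ be the likelihood ratio of $\mathcal N_2$. Let $\bar{\mathsf L}$ be the average of $\mathsf L_{u,\varepsilon}\mathbb 1_\Omega$ over $\varepsilon$ and over the posterior law of $u$ given $\mathcal D$. Then
$$\mathbb E_1\phi\le\tfrac18+\mathbb E_0[\phi\bar{\mathsf L}]\le\tfrac18+\big(\mathbb E_0\bar{\mathsf L}^2\ \mathbb E_0\phi\big)^{1/2}.$$
It suffices to show that $\mathbb E_0\bar{\mathsf L}^2\le2$.

From now on we condition on $\mathcal D$. Let $u,u'$ be independent draws from the posterior, with corresponding events $\Omega,\Omega'$. Let $\mathbf 1_u$ be the indicator vector of the sites $(l,u_l)$. Define the matrix $\Xi$ by $\Xi_{ww'}=\Gamma_{ww'}^2$. It is symmetric with nonnegative entries, and its row sums are at most $\lambda^2$. Hence $\|\Xi\|\le\lambda^2$. By (A.2), and by (A.3) for the submatrix of $\Gamma$ selected by $u$ and $u'$,
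$$\mathbb E_0[\bar{\mathsf L}^2\mid\mathcal D]\le\mathbb E\big[\exp(\mathbf 1_u^\top\Xi\,\mathbf 1_{u'})\,\mathbb 1_{\Omega\cap\Omega'}\big]. \tag{B.2}$$

*Step 3: replacing positions by their conditional probabilities.* Let $z$ be a fixed vector with entries in $[0,1]$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E[e^{z_{lu_l}}\mid u_1,\dots,u_{l-1}]\le\exp\Big(2\sum_iz_{li}\pi_{li}(u)\Big).$$
Iterating over $l$ gives
$$\mathbb E\exp\big(z^\top(\mathbf 1_u-2\pi(u))\big)\le1. \tag{B.3}$$

Now write
$$\mathbf 1_u^\top\Xi\,\mathbf 1_{u'}=\tfrac12T_1+\tfrac12T_2+4\,\pi(u)^\top\Xi\,\pi(u'),$$
where
$$T_1=(2\Xi\mathbf 1_{u'})^\top(\mathbf 1_u-2\pi(u)),\qquad T_2=(4\Xi\pi(u))^\top(\mathbf 1_{u'}-2\pi(u')).$$
The vectors $2\Xi\mathbf 1_{u'}$ and $4\Xi\pi(u)$ have entries in $[0,4\lambda^2]\subset[0,1]$. Applying (B.3) given $u'$ yields $\mathbb Ee^{T_1}\le1$, and applying it given $u$ yields $\mathbb Ee^{T_2}\le1$. On $\Omega\cap\Omega'$, the remaining term is at most $32C_2\lambda^2m/r\lesssim\eta^4$.

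By the Cauchy–Schwarz inequality, the right side of (B.2) is at most $e^{C\eta^4}$. This is at most $2$ for small $\eta$. ∎

### C Proofs of Section 5

*Proof of Lemma 5.3.* The case $j=0$ is trivial, so let $j\ge1$. The set $\{q_j^Q>\tau\}$ contributes at most $\mathcal E_j(\tau)$. By (2.3), the set $\{q_j^Q\le\tau,\ q_j\le2C_K^3\tau\}$ contributes $O(\tau)$.

On the remaining set $\{q_j^Q\le\tau,\ q_j>2C_K^3\tau\}$ we have $|q_j-q_j^Q|\le q_j$. For a point $x$ in this set, let $i\in\{0,\dots,j-1\}$ be the smallest index with $q_{i+1}^Q(x)\le\tau$. Mark the dyadic cube $I$ of side $2^{-i}$ that contains $x$. The marked cubes cover the set.

If $i\ge1$, then $q_i^Q(x)>\tau$ by minimality, so (A.1) gives $I\subset B_i$. For $i=0$ this inclusion is trivial. By (A.1) and (2.3), every $x'\in I$ satisfies
$$q_i^Q(x')\le C_K\tau,\qquad q_i(x')\ge q_j(x)/C_K^2>2C_K\tau.$$
Thus $q_i\le2(q_i-q_i^Q)$ on $I$. Using (A.1) and (2.3) once more,
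$$2^{jd}\int_Iq_j^2\le\sup_Iq_j\cdot2^{jd}\int_Iq_j\lesssim\inf_Iq_i^2\lesssim2^{id}\int_I(q_i-q_i^Q)^2.$$
Distinct marked cubes of the same size are disjoint. Summing over all marked cubes gives a bound of order $\sum_{i<j}\mathcal E_i(\tau)$. ∎
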